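# Group testing with an unknown number of consecutive positives: sharp bounds for a fixed order of tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** In group testing with consecutive positives, $n$ items are linearly ordered and the positive items form an interval. Existing non-adaptive designs are built for a given number $d$ of positives, or for a given bound on it. We determine the cost of removing this knowledge when the tests and their order are fixed in advance and only the stopping point may vary.

We construct a deterministic, strongly explicit sequence of tests such that, for every $d\ge2$, the first
$$\log_2 n+ed-\frac{e}{8}\cdot\frac{d}{\ln^2 d}+O(1)$$
outcomes determine any interval of at most $d$ positives, where $e=2.718\ldots$. The decoder is not given $d$ and reads only $O(\log n)$ outcomes. In a bound valid for all $d$ and all large $n$, neither $e$ nor $e/8$ can be improved, even if $\log_2 n$ is replaced by $n^{o(1)}$. If the decoder knows the exact number of positives and the designer knows its parity, both optimal constants are halved. These results follow from an asymptotic characterization of the trade-offs that one sequence of tests can achieve between different values of $d=o(n)$.

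## I. Introduction

### A. Group testing

Group testing, which goes back to Dorfman [1], looks for a few positive items in a large population by testing pools. A pool tests positive exactly when it contains a positive item. In a non-adaptive design, the pools are chosen before any outcome is seen and form the rows of a binary measurement matrix. One wants few rows, a fast decoder, and a matrix that is easy to generate. We call a matrix on $n$ items *strongly explicit* if the first $t$ entries of any column can be computed in time $\mathrm{poly}(t,\log n)$.

### B. Group testing with consecutive positives

Colbourn [2] introduced the setting in which the positives are consecutive in a known order. For at most $d\ge 2$ positives he used $\lceil\log_2\lceil n/(d-1)\rceil\rceil+2d+1$ non-adaptive tests, and he proved that $d-1$ are necessary. Müller and Jimbo [3] studied $d=2$, and Juan and Chang [4] showed that the adaptive optimum is $\log_2(dn)+O(1)$.

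Bui, Cheraghchi, Nguyen, and Nguyen [5] compared two kinds of prior knowledge. Given a bound $d$, their design has $2\lceil\log_2\lceil n/d\rceil\rceil+2d$ tests. Given the exact number $d$, they need only $\lceil\log_2\lceil n/d\rceil\rceil+d+3$. Both designs are decoded in time $O(\log(n/d)+d)$. Later work treats several blocks of positives [6] and semiquantitative outcomes [7]. The lower bounds of [7] show that $d/2$ ordinary tests are necessary when the exact number is known.

All these non-adaptive designs need $d$ before the matrix is built. A guess that is too large wastes a number of tests linear in the guess, and a guess that is too small makes decoding fail. It would be better to have one matrix whose initial rows serve every $d$. Stacking Colbourn's designs for the guesses $2,4,8,\ldots$ gives such a matrix, with $8d+O(\log n\log d)$ rows used for $d$ positives. We know of no earlier study of the optimal number of rows.

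### C. Contributions

We show how far the designs of [5] can be freed from prior knowledge of $d$.

1. **No knowledge** (Theorem 3). One matrix identifies up to $d$ positives from its first $\log_2n+ed-ed/(8\ln^2d)+O(1)$ rows, for all $d\ge2$ at once. Both terms in $d$ are optimal for a guarantee that covers all $d$.
2. **A maximum number** (Theorem 4). Suppose a large bound $D$ is known, and the cost should be proportional to the actual number of positives, up to an additive term $\log_2 n+\mathrm{polylog}\,D$. For $D\le n$ and $\log n=D^{o(1)}$, the optimal ratio is $e-(\pi^2e/2+o(1))/\ln^2D$.
3. **The exact number, learned later** (Theorem 5). Suppose the decoder is told $d\ge 2$ and the designer knows only its parity. Then the two terms in $d$ from item 1 are halved, and this is optimal.

Since $e>2$, neither of the leading terms $2d$ and $d$ in [5] can be attained for all $d$ by a single matrix. The decoding time, however, can be improved. With random access to the outcomes and precomputed index tables, our decoder finds both ends of the interval in $O(\log n)$ operations.

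All three results come from Theorems 1 and 2, which translate between measurement matrices and functions of one real variable. The results are asymptotic, and the hidden additive constants are large.

**Table I.** Tests used for $d\ge2$ positives. In the row for Theorem 4, $\varepsilon>0$ is fixed and $D\ge d$ is large.

| Scheme | Known to the designer | Number of tests | Decoding time |
|---|---|---|---|
| Colbourn [2] | bound $d$ | $\log_2(n/d)+2d+O(1)$ | $O(\log(n/d)+d)$ |
| Bui et al. [5] | bound $d$ | $2\log_2(n/d)+2d+O(1)$ | $O(\log(n/d)+d)$ |
| Bui et al. [5] | exact $d$ | $\log_2(n/d)+d+O(1)$ | $O(\log(n/d)+d)$ |
| **Theorem 3** | nothing | $\log_2n+ed-\frac{ed}{8\ln^2d}+O(1)$ | $O(\log n)$ |
| **Theorem 4** | bound $D$ | $\log_2n+\big(1-\frac{\pi^2/2-\varepsilon}{\ln^2D}\big)ed+O(\ln^{16}D)$ | $O(\log n)$ |
| **Theorem 5** | parity of $d$ (the decoder knows $d$) | $\log_2n+\frac{ed}2-\frac{ed}{16\ln^2d}+O(1)$ | $O(\log n)$ |

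### D. General idea of the proofs

As in [2] and [5], a Gray code locates the positives roughly, and tests consisting of equally spaced items find the two ends. Each item must lie in a test of spacing at least about $d$. Testing all residue classes modulo $1,2,4,\ldots$ achieves this with up to $4d$ tests.

The saving comes from raising the spacing of different items at different times. Split the items into $M$ residue classes and visit the classes in rotation, multiplying the spacing by about $1+1/M$ at each visit. The ratio falls from $4$ to about $(1+1/M)^{M+1}$, which tends to $e$. Our construction lets $M$ grow with the spacing.

This is a deterministic counterpart of randomized online bidding, with the position of an item in the role of the random seed. Chrobak, Kenyon, Noga, and Young [8] proved by linear programming duality that the folklore ratio $e$ is optimal for that problem. Our Lemma 3 refines their dual argument to second order, and our spacing functions are close in spirit to the bidding functions of [9]. The constant $1/8$ and the function $e^v\sqrt v$ used below have analogues in the critical case of oscillation theory for delay equations [10]. Our proofs do not depend on these works.

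## II. Preliminaries

### A. Super items and notations

The items are $N=\{0,\ldots,n-1\}$, with $n\ge2$. A set of integers used as a test is understood to be intersected with $N$. A *super item of order $h$* is a set $\{v2^h,\ldots,(v+1)2^h-1\}$, and $v$ is its index. It is positive if it contains a positive item. We write $\log$ for $\log_2$ and $\mathbf 1[\cdot]$ for an indicator.

### B. Problem definition

The positive set $P$ is an interval of $N$, possibly empty. A measurement matrix is a finite or infinite sequence of tests. For a fixed matrix we use three quantities, each equal to $\infty$ if no suitable $t$ exists.

- $t_\le(d)$ is the least $t$ such that the first $t$ tests distinguish all intervals of size at most $d$.
- $t_=(d)$ is the least $t$ such that the first $t$ tests distinguish all intervals of size exactly $d$.
- $\tau(P)$ is the least $t$ such that the first $t$ tests distinguish $P$ from every other interval, of any size.

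A user who obtains a bound $d$ can run the first $t_\le(d)$ tests in parallel. A user who knows nothing can run the tests in order and stop, with certainty, after $\tau(P)$ of them. Clearly
$$t_=(d)\le t_\le(d)\le\max_{|P|\le d}\tau(P).$$
In Theorems 3 and 4, the upper bounds concern $\tau$ and the lower bounds concern $t_\le$, so both apply to either user.

### C. Spacing functions

A *spacing function* is a measurable map $p:(0,\infty)\to(0,\infty]$. With the convention $1/\infty=0$, its *cost* at a real number $x\ge1$ is
$$C_p(x)=\inf\Big\{t>0:\ \int_0^t\frac{\mathbf 1[p(k)\ge x]}{p(k)}\,dk\ge1\Big\}.\tag{1}$$
Informally, test $k$ contains items spaced $p(k)$ apart, and so covers a fraction $1/p(k)$ of the items. Then $C_p(x)$ is the time at which the tests of spacing at least $x$ reach total density one.

The function $C_p$ is nondecreasing. The integrand in (1) is at most $1/x$, so $C_p(x)\ge x$, and the infimum is attained when it is finite.

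**Lemma 1.** *Let $F\ge0$ be continuously differentiable on a real interval $J$, with $F'$ positive and increasing. Put $p(F(v))=F'(v)$ for $v\in J$, and $p=\infty$ elsewhere. If $[v,v+1]\subseteq J$ and $1\le x\le F'(v)$, then $C_p(x)\le F(v+1)$.*

*Proof.* We have $p\ge x$ between $F(v)$ and $F(v+1)$. The substitution $k=F(u)$ shows that the integral of $1/p$ over this range is $1$. ∎

## III. From measurement matrices to spacing functions

The rows of a general matrix need not be equally spaced. Nevertheless, every matrix is subject to the cost of some spacing function.

**Theorem 1.** *Let $1\le\ell<n$. For every measurement matrix on $n$ items there are spacing functions $p_\le$ and $p_=$ such that, for all integers $1\le d\le\ell$,*
$$t_\le(d)\ge\Big(1-\frac\ell n\Big)C_{p_\le}(d),\qquad t_=(d)\ge\frac12\Big(1-\frac\ell n\Big)C_{p_=}(d).$$

*Proof.* For each test, cut $N$ immediately before every item of the test. Call the resulting nonempty pieces the *gaps* of the test. Their lengths sum to $n$.

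For $0\le j\le n-d$, one of the first $t_\le(d)$ tests distinguishes $\{j,\ldots,j+d-1\}$ from $\{j+1,\ldots,j+d-1\}$. It contains $j$ and none of the next $d-1$ items, so it has a gap of length at least $d$ starting at $j$. Hence the first $t_\le(d)$ tests have at least $n-\ell$ gaps of length at least $d$.

For $0\le j<n-d$, one of the first $t_=(d)$ tests distinguishes $\{j,\ldots,j+d-1\}$ from $\{j+1,\ldots,j+d\}$. It meets $\{j,\ldots,j+d\}$ either in $j$ alone or in $j+d$ alone. It therefore has a gap of length at least $d$ that starts at $j$ or ends at $j+d-1$. A gap arises in this way from at most two values of $j$. Hence the first $t_=(d)$ tests have at least $(n-\ell)/2$ gaps of length at least $d$.

Let $m=n-\ell$ in the first case and $m=(n-\ell)/2$ in the second. List the gaps test by test, and assign them successive segments of $(0,\infty)$. A gap of length $g$ receives a segment of length $g/m$, on which we set $p=g$. Set $p=\infty$ on any unused part.

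The first $t$ tests occupy $(0,tn/m]$, and each gap contributes $1/m$ to $\int dk/p(k)$. If these tests have at least $m$ gaps of length at least $d$, then $C_p(d)\le tn/m$. The function $p$ does not depend on $d$, so both claims follow. ∎

## IV. From spacing functions to measurement matrices

### A. Overview

We now prove a converse to Theorem 1, up to $\log n$ and a lower-order term.

**Theorem 2.** *For every spacing function $p$ and every $n$, there are a measurement matrix and a decoder with the following property. If $x\ge1$, $C=C_p(x)<\infty$, and $|P|\le x+1$, then*
$$\tau(P)\le\log n+C+O(C^{8/9}).\tag{2}$$
*The decoder, which is not given $x$, identifies $P$ by reading $O(\log n)$ outcomes, all within the number of rows on the right side of (2). The implied constants are absolute.*

For example, $p\equiv d$ has $C_p(d)=d$. Together with Colbourn's lower bound, this shows that a known bound $d$ costs $(1+o(1))d$ tests when $d/\log n\to\infty$. This is the baseline for the factor $e$ in Theorem 3.

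### B. Encoding procedure

The matrix has three kinds of tests.

*Gray tests.* The first test is $N$. For $0\le h<\lceil\log n\rceil$, the test $G_h$ contains $j$ if bit $h$ of the Gray codeword $j\oplus\lfloor j/2\rfloor$ is $1$. Bit $0$ is the least significant.

*Block tests.* For $r\ge0$ put $h(r)=\max\{0,\lfloor r/2\rfloor-1\}$. The family $\mathcal B_r$ consists of the tests
$$B(r,h,v)=\{j:\lfloor j/2^h\rfloor\equiv v \pmod{2^{r+2-h}}\},\qquad h(r)\le h\le r,\quad 0\le v<2^{r+2-h}.$$
Each is a super item of order $h$ repeated with period $2^{r+2}$. The family has fewer than $2^{r+3-h(r)}=O(2^{r/2})$ tests.

*Spaced tests.* These come in levels $i=1,2,\ldots$. Let $M_i$ be the least power of two with $M_i\ge i^2$, and let $m_i$ be the least multiple of $M_i$ with $m_i\ge(i+1)^3$. Then
$$i^2\le M_i<2i^2,\qquad (i+1)^3\le m_i<(i+2)^3.\tag{3}$$
In particular, $m_i$ is increasing. Define
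$$U_i=\{k:(i-1)^3<p(k)\le i^3\},\qquad z_i=\min\Big\{1,\ \int_{U_i\cap(0,C_p(i^3))}\frac{dk}{p(k)}\Big\},$$
and choose any integer $c_i$ with
$$z_iM_i+1\le c_i\le z_iM_i+3.\tag{4}$$

Starting at $0$, lay half-open intervals end to end on the real line: first $c_1$ of length $1/M_1$, then $c_2$ of length $1/M_2$, and so on. These are the *cells* of levels $1,2,\ldots$. Each $M_i$ divides $M_{i+1}$, so a cell of level $i$ has the form $[u/M_i,(u+1)/M_i)$ with $u$ an integer.

We attach items to cells by van der Corput's bit reversal. If $j=\sum_hj_h2^h$ in binary, put $\theta(j)=\sum_hj_h2^{-h-1}$. Item $j$ belongs to every cell that meets $\theta(j)+\mathbb Z$. Belonging to a given cell of level $i$ prescribes exactly the lowest $\log M_i$ bits of $j$. The items of the cell thus form one residue class modulo $M_i$. Split this class into $m_i/M_i$ residue classes modulo $m_i$. These are the tests of the cell. Level $i$ therefore uses $m_i$ tests per unit of cell length.

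*Order.* The Gray tests come first. The spaced tests follow, cell by cell from left to right. The family $\mathcal B_r$ is inserted just before the first level $i$ with $8i^3\ge2^r$.

Suppose that level $i$ starts at the point $\xi$ and that the cells cover $[\xi,\xi+1)$. The point $\xi+1$ is a multiple of the length of every cell of level at least $i$, so no cell straddles it. We call the tests of the cells in $[\xi,\xi+1)$ the *round* $\mathcal R(i)$.

**Lemma 2.** *If $\mathcal R(i)$ exists, then every item lies in exactly one of its tests, and each of its tests is a residue class of modulus at least $(i+1)^3$.*

*Proof.* The set $\theta(j)+\mathbb Z$ has exactly one point in $[\xi,\xi+1)$. All cells there have level at least $i$, so (3) applies. ∎

### C. Decoding procedure

**Algorithm 1.** Decoding with an unknown number of consecutive positives.

1. If the test $N$ is negative, return the empty set.
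2. Find the least $\rho\ge0$ for which one of the four tests $B(\rho,\rho,v)$ is negative. Put $r=\rho+2$ and $w=2^{h(r)}$.
3. Read the outcomes of $G_h$ for $h\ge r$ as the Gray codeword of an integer $q$, with $q=0$ if there are no such tests. Let $W$ be the union of the super items of order $r$ with indices $q-1,q,q+1$.
4. Using $\mathcal B_r$, find the first and last positive super items $S_L,S_R\subseteq W$ of order $h(r)$. Let $Q=\{\min S_L,\ldots,\max S_R\}$.
5. Let $i^*$ be the least $i\ge1$ with $(i+1)^3\ge|Q|$. If $\mathcal R(i^*)$ does not exist, give no output.
6. Using $\mathcal R(i^*)$, find the first positive $a\in S_L$ and the last positive $b\in S_R$ by binary search. Return $a$ and $b$.

### D. Correctness and the decoding complexity

We show that any output is correct, whatever the interval $P$ is. Step 1 handles the empty set, so let $d=|P|\ge1$.

One of the four tests $B(\rho,\rho,v)$ is negative exactly when $P$ meets at most three super items of order $\rho$. Thus Step 2 gives $d\le3\cdot2^\rho$. If $\rho\ge1$, then $P$ meets at least four super items of order $\rho-1$ and contains two of them, so $d\ge2^\rho$. This also holds for $\rho=0$. Hence
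$$d<2^r\le4d,\qquad w=2^{\lfloor\rho/2\rfloor}\le\sqrt d.\tag{5}$$

Step 3 uses Colbourn's observation [2]. The bits $h\ge r$ of the codeword of $j$ form the codeword of $\lfloor j/2^r\rfloor$. By (5), $P$ meets one super item of order $r$ or two adjacent ones. Adjacent codewords differ in one bit, so their union is one of them. Super item $q$ is therefore positive, and $P\subseteq W$.

The period $2^{r+2}$ exceeds $|W|$, so $B(r,h,v)$ meets $W$ in at most one super item of order $h$. One outcome thus gives the status of any super item in $W$ whose order is between $h(r)$ and $r$. Step 4 reads the three super items of order $r$, and then descends with one read per order for each end. It yields
$$P\subseteq Q,\qquad |Q|\le d+2\sqrt d.\tag{6}$$

By Lemma 2, each item of $Q$ lies in a test of $\mathcal R(i^*)$ that contains no other item of $Q$. That test gives the status of the item. Since $w\le d$, both $\max S_L$ and $\min S_R$ are positive. The positives thus form a final segment of $S_L$ and an initial segment of $S_R$, so Step 6 is correct.

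Suppose the decoder returns $P$ after reading only rows among the first $t$. It would run identically on any interval with the same first $t$ outcomes, and that interval must then be $P$. Therefore $\tau(P)\le t$.

Step 3 reads at most $\lceil\log n\rceil$ outcomes, and the other steps read $O(1+\log d)$. Any decoder must read at least $\log n$ outcomes for some single positive, so $O(\log n)$ is optimal.

To locate rows, tabulate where each family $\mathcal B_r$ and each cell begins. For each round, also tabulate the cell of every residue modulo $M_i$, where $i$ is the last level of the round. The first $t$ rows involve at most $t$ levels, so their tables have size $\mathrm{poly}(t)$. With these tables, which depend only on the matrix, the decoder takes $O(\log n)$ arithmetic operations and look-ups.

### E. Number of tests

Let $1\le d\le x+1$ and $C=C_p(x)<\infty$. Put $i_0=\lceil x^{1/3}\rceil$, so that $d\le i_0^3+1\le2i_0^3$.

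By (5), $2^r\le8i_0^3$, so every block test that is read precedes level $i_0$. By (6),
$$|Q|\le i_0^3+1+3i_0^2\le(i_0+1)^3,$$
so $i^*\le i_0$. If $\mathcal R(i_0)$ exists, then $\mathcal R(i^*)$ exists and ends no later. It remains to show that $\mathcal R(i_0)$ exists and ends within the bound (2).

Define
$$y_i=\min\Big\{1,\ \int_{U_i\cap(0,C)}\frac{dk}{p(k)}\Big\}.$$
Since $C_p$ is nondecreasing, $z_i\le y_i$ for $i<i_0$ and $z_i\ge y_i$ for $i\ge i_0$. Moreover,
$$\sum_{i\ge i_0}y_i\ge1,\qquad\sum_{i\ge1}(i-1)^3y_i\le C.\tag{7}$$
The first inequality follows from (1), because every $k$ with $x\le p(k)<\infty$ lies in some $U_i$ with $i\ge i_0$. The second holds because $p>(i-1)^3$ on $U_i$ and the sets $U_i$ are disjoint.

Let $I=\lceil4C^{4/9}\rceil$. Since $i_0\le2C^{1/3}$, we have $I\ge2i_0$. By (7) and (3),
$$\sum_{i>I}y_i\le\frac C{I^3}\le\frac1{32i_0}\le\sum_{i=i_0}^{2i_0-1}\frac1{M_i}.$$
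Consequently
$$\sum_{i=i_0}^I\Big(y_i+\frac1{M_i}\Big)\ge1.\tag{8}$$
By (4), each level $i\ge i_0$ has total cell length at least $y_i+1/M_i$. Thus $\mathcal R(i_0)$ exists and ends by level $I$.

The price $m_i$ per unit length increases with $i$. The round takes the first unit of length from the levels $i\ge i_0$, which is therefore the cheapest. By (8), it has at most $\sum_{i=i_0}^I(y_i+1/M_i)m_i$ tests. Each level $i<i_0$ has at most $(y_i+3/M_i)m_i$ tests. Since $m_i=(i-1)^3+O(i^2)$, the number of spaced tests up to the end of the round is at most
$$\sum_{i=1}^I\Big(y_i+\frac3{M_i}\Big)m_i\le C+O\Big(\sum_ii^2y_i\Big)+O(I^2).$$

Split the remaining sum at $i=\lceil C^{1/4}\rceil$. Using $y_i\le1$ up to this point and (7) beyond it gives $\sum_ii^2y_i=O(C^{3/4})$. Also $I^2=O(C^{8/9})$.

The block families inserted so far satisfy $2^r\le8I^3$, so they contain $O(I^{3/2})$ tests in total. Adding the $\lceil\log n\rceil+1$ Gray tests proves Theorem 2. ∎

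## V. Group testing with no bound on the number of consecutive positives

**Theorem 3.**

*(a) For every $n$ there is a deterministic, strongly explicit measurement matrix such that, for all $d\ge2$ and all intervals $P$ with $|P|\le d$,*
$$\tau(P)\le\log n+ed-\frac{ed}{8\ln^2d}+O(1).$$
*The implied constant is absolute, and Algorithm 1 identifies $P$ from $O(\log n)$ of these outcomes.*

*(b) For every $\kappa>1/8$ there is $\alpha>0$ such that the following holds for all large $n$. For every measurement matrix on $n$ items, some integer $d\in[n^\alpha,\sqrt n]$ satisfies*
$$t_\le(d)>ed-\frac{\kappa ed}{\ln^2d}.$$

Part (b) cannot hold for every $d$, since a matrix can be tuned to one value. Applying it with a slightly smaller $\kappa$ shows that it remains true when any fixed function $n^{o(1)}$ is added to the right side.

### A. Proof of the upper bound

Apply Lemma 1 to $F(v)=e^v\sqrt v$ on $[1,\infty)$. Its derivative $F'(v)=e^v(2v+1)/(2\sqrt v)$ is positive and increasing. For large $d$, choose $v$ with $F'(v)=d$. Then
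$$C_p(d)\le F(v+1)=ed\sqrt{1-\frac1{(2v+1)^2}}.$$
For large $d$ we have $\ln d\ge v+\frac12\ln v\ge v+\frac32$, and so
$$C_p(d)\le ed\Big(1-\frac1{8(\ln d-1)^2}\Big)\le ed-\frac{ed}{8\ln^2d}-\frac{ed}{4\ln^3d}.\tag{9}$$
Use Theorem 2 with $x=d$. For large $d$, the last term of (9) absorbs the error $O(d^{8/9})$. The remaining values of $d$ are covered by the additive constant.

For explicitness, note that $p$ is strictly increasing where it is finite. Hence every $k\in U_i$ satisfies $k\le C_p(i^3)$. It follows that $z_i$ is the minimum of $1$ and the length of
$$\{v\ge1:(i-1)^3<F'(v)\le i^3\}.$$
Bisection gives an approximation $\hat z_i$ with error at most $1/(2M_i)$ in time $\mathrm{poly}(i)$. Then $c_i=\lceil\hat z_iM_i+3/2\rceil$ satisfies (4). The first $t$ rows involve at most $t$ levels, and the rest of the construction is integer arithmetic. This proves (a). ∎

### B. A lower bound for spacing functions

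The next lemma limits how far a cost can stay below $ex$ over a long range of $x$.

**Lemma 3.** *Let $0<\alpha<\beta$, and let $V$ be continuously differentiable on $[\alpha,\beta]$. Suppose that some smooth $\psi$ with compact support in $(\alpha,\beta)$ satisfies*
$$\int V\psi^2>\frac12\int(\psi')^2.\tag{10}$$
*Then, for all large $T$ and every spacing function $p$, there is $s\in[\alpha T,\beta T]$ with*
$$C_p(e^s)>f(s):=e^{s+1}\Big(1-\frac{V(s/T)}{T^2}\Big).$$

*Proof.* Suppose that the conclusion fails along a sequence $T\to\infty$, with $p$ depending on $T$. For large $T$, the function $f$ is positive and increasing, and
$$f'(s)=e^{s+1}\big(1-V(s/T)T^{-2}+O(T^{-3})\big).$$
Extend $\psi$ by zero to the real line. Put $\Phi=\psi^2$ and $\phi(s)=\Phi(s/T)$.

*Step 1: averaging the constraints.* For every $s\in[\alpha T,\beta T]$, definition (1) gives
$$1\le\int_0^{f(s)}\frac{\mathbf 1[p(k)\ge e^s]}{p(k)}\,dk.$$
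Multiply by $\phi(s)$, integrate, and exchange the order of integration:
$$\int\phi\le\int_0^{f(\beta T)}\frac1{p(k)}\int_{\alpha T}^{\beta T}\phi(s')\,\mathbf 1\big[f(s')\ge k,\ e^{s'}\le p(k)\big]\,ds'\,dk.\tag{11}$$

Let $\alpha'>\alpha$ be the least point of the support of $\psi$. The inner integral is $O(T)$, and it vanishes unless $p(k)\ge e^{\alpha'T}$. The range $k\le f(\alpha T)$ therefore contributes $O(Te^{-(\alpha'-\alpha)T})$.

In the remaining range, substitute $k=f(s)$ and write $p(k)=e^{s+r}$. Only finite $r\ge0$ contribute, and the inner integral is then $\int_s^{s+r}\phi$. Define
$$H(s)=\sup_{r\ge0}\ e^{1-r}\int_s^{s+r}\phi.$$
Since $re^{1-r}\le1$, we have $H\le\max\Phi$. Inequality (11) becomes
$$\int\phi\le\int_{\alpha T}^{\beta T}\Big(1-\frac{V(s/T)}{T^2}\Big)H(s)\,ds+O(T^{-2}).\tag{12}$$

*Step 2: estimating $H$.* For $s=\sigma T$ and $r\ge0$, put
$$\Delta(r)=T^2\Big(e^{1-r}\int_s^{s+r}\phi-\int_s^{s+1}\phi\Big),\qquad E_T(\sigma)=\sup_{r\ge0}\Delta(r).$$
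Since $\Delta(1)=0$, we have $E_T\ge0$. We claim that $E_T$ is bounded uniformly in $T$ and $\sigma$, and that
$$\limsup_{T\to\infty}E_T(\sigma)\le\tfrac12\psi'(\sigma)^2\quad\text{for almost every }\sigma.\tag{13}$$

Let $\eta=\sqrt{1-re^{1-r}}\in[0,1]$. Expand $\Phi$ to second order at $\sigma$. Both $\Phi'''$ and $r^4e^{-r}$ are bounded, so uniformly in $r$ and $\sigma$,
$$\Delta(r)=-T^2\eta^2\psi^2+T(r^2e^{1-r}-1)\psi\psi'+\tfrac16(r^3e^{1-r}-1)\Phi''+O(1/T),$$
where the functions are evaluated at $\sigma$.

Near $r=1$ we have $\eta=|r-1|/\sqrt2+O((r-1)^2)$ and $r^2e^{1-r}-1=(r-1)+O((r-1)^2)$. Away from $r=1$, the quantity $\eta$ is bounded away from zero. Hence there is an absolute constant $K$ such that, for all $r\ge0$,
$$|r^2e^{1-r}-1|\le\sqrt2\,\eta+K\eta^2,\qquad|r^3e^{1-r}-1|\le K\eta.$$
With $u=T\eta|\psi|$, this gives
$$\Delta(r)\le-u^2+(\sqrt2+K\eta)|\psi'|u+K\eta|\Phi''|+O(1/T).\tag{14}$$
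Maximizing over $u$,
$$\Delta(r)\le\tfrac14(\sqrt2+K\eta)^2(\psi')^2+K\eta|\Phi''|+O(1/T).\tag{15}$$
This proves the uniform bound. For (13), there are three cases.

- If $\psi(\sigma)\ne0$, then by (14) every $r$ with $\Delta(r)\ge0$ has $u=O(1)$. Thus $\eta\to0$ uniformly over such $r$, and (15) gives (13).
- If $\psi(\sigma)=\psi'(\sigma)=0$, then $\Phi''(\sigma)=0$, and (15) again gives (13).
- The remaining points are simple zeros of $\psi$. They are isolated, so they form a null set.

*Step 3: conclusion.* We have
$$H(s)=\int_s^{s+1}\phi+T^{-2}E_T(s/T)=\phi(s)+O(1/T).$$
For large $T$, the integral of $\int_s^{s+1}\phi$ over $s\in[\alpha T,\beta T]$ equals $\int\phi$. Substitute into (12), cancel $\int\phi$, and multiply by $T$:
$$\int_\alpha^\beta V\psi^2\le\int_\alpha^\beta E_T+O(1/T).$$
By (13) and the reverse Fatou lemma, $\int V\psi^2\le\frac12\int(\psi')^2$. This contradicts (10). ∎

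### C. Proof of the lower bound

Fix $\kappa'\in(1/8,\kappa)$ and let $V(\sigma)=\kappa'/\sigma^2$. We use the standard near-extremal functions for Hardy's inequality. Take a nonzero smooth $\chi$ with compact support in $(-2,-1)$, and for $L\ge1$ put $\psi(\sigma)=\sqrt\sigma\,\chi(L^{-1}\ln\sigma)$. Then
$$\int V\psi^2=\kappa'L\int\chi^2,\qquad\frac12\int(\psi')^2=\frac L8\int\chi^2+\frac1{2L}\int(\chi')^2.$$
Thus (10) holds for a large fixed $L$, with $\alpha=e^{-2L}$ and $\beta=e^{-L}<1/2$.

Apply Lemma 3 with $T=\ln n$. For large $n$, every spacing function $p$ has a point $x\in[n^\alpha,n^\beta]$ with $C_p(x)>ex(1-\kappa'/\ln^2x)$. Every integer $d\in[x,x+2]$ lies in $[n^\alpha,\sqrt n]$ and, by monotonicity of $C_p$, satisfies
$$(1-n^{-1/2})\,C_p(d)\ge ed-\frac{\kappa'ed}{\ln^2d}-O(1)>ed-\frac{\kappa ed}{\ln^2d}.\tag{16}$$
Taking $p=p_\le$ from Theorem 1 with $\ell=\lfloor\sqrt n\rfloor$ proves (b). ∎

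## VI. Group testing with a maximum number of consecutive positives

Now suppose that a bound $D$ is known, as in the first setting of [5], but that the cost should follow the actual number of positives. The bound lowers the ratio only slightly.

**Theorem 4.** *Fix $\lambda>0$. Let $D$ be sufficiently large in terms of $\lambda$, and let $n\ge D$.*

*(a) If $\lambda<\pi^2/2$, there is a measurement matrix, decoded by Algorithm 1, such that every interval $P$ with $|P|\le D$ satisfies*
$$\tau(P)\le\log n+e\Big(1-\frac\lambda{\ln^2D}\Big)|P|+O_\lambda(\ln^{16}D).$$

*(b) If $\lambda>\pi^2/2$, there is $\alpha=\alpha(\lambda)>0$ such that, for every measurement matrix, some integer $d\in[D^\alpha,D]$ satisfies*
$$t_\le(d)>e\Big(1-\frac\lambda{\ln^2D}\Big)d.$$

*Proof.* (a) Fix $\lambda'\in(\lambda,\pi^2/2)$. Put $\omega=\sqrt{2\lambda'}/\ln D$ and $\mu=\omega\cot\omega$. Let $F(v)=e^{\mu v}\sin\omega v$ on $J=[0,\pi/\omega-2]$. Then
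$$F'(v)=\frac\omega{\sin\omega}e^{\mu v}\sin(\omega v+\omega),\qquad F''(v)=\Big(\frac\omega{\sin\omega}\Big)^2e^{\mu v}\sin(\omega v+2\omega).$$
So $F'$ is positive and increasing on $J$. Also $F'(0)=\omega<1$ and
$$F'(\pi/\omega-3)=D^{\pi/\sqrt{2\lambda'}+o(1)}\ge D.$$
Every $d\in[1,D]$ thus equals $F'(v)$ for some $v$ with $[v,v+1]\subseteq J$. By Lemma 1,
$$C_p(d)\le F(v+1)=e^\mu\,\frac{\sin\omega}\omega\,d=e\Big(1-\frac{\lambda'}{\ln^2D}+O(\ln^{-4}D)\Big)d.$$
Apply Theorem 2. If $d$ exceeds a large constant times $\ln^{18}D$, the error $O(d^{8/9})$ is absorbed by replacing $\lambda'$ with $\lambda$. Otherwise it is $O_\lambda(\ln^{16}D)$.

(b) Fix $\lambda'\in(\pi^2/2,\lambda)$ and let $V\equiv\lambda'$. The function $\sin\pi\sigma$ on $(0,1)$ satisfies the strict inequality (10). It vanishes at both ends, so it can be approximated in $L^2$, together with its derivative, by smooth functions with compact support in $(0,1)$. One of these also satisfies (10). Choose $0<\alpha<\beta<1$ so that $(\alpha,\beta)$ contains its support.

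Take $p_\le$ from Theorem 1 with $\ell=\lceil D^\beta\rceil$. Lemma 3 with $T=\ln D$ gives $x\in[D^\alpha,D^\beta]$ with $C_{p_\le}(x)>e(1-\lambda'/\ln^2D)x$. For $d=\lceil x\rceil$,
$$t_\le(d)\ge\big(1-O(D^{\beta-1}+D^{-\alpha})\big)\,e\Big(1-\frac{\lambda'}{\ln^2D}\Big)d>e\Big(1-\frac\lambda{\ln^2D}\Big)d.\qquad∎$$

## VII. Group testing with the exact number of consecutive positives

Finally, suppose that the exact number of positives is available to the decoder, as in the second setting of [5], but not to the designer.

**Theorem 5.** *Fix a parity, even or odd.*

*(a) For every $n\ge3$ there is a deterministic, strongly explicit measurement matrix such that every $d\in[2,n]$ of that parity satisfies*
$$t_=(d)\le\log n+\frac{ed}2-\frac{ed}{16\ln^2d}+O(1).$$
*Given $d$, the positives are identified from $O(\log n)$ of these outcomes.*

*(b) For every $\kappa>1/8$ there is $\alpha>0$ such that the following holds for all large $n$. For every measurement matrix on $n$ items, some $d\in[n^\alpha,\sqrt n]$ of that parity satisfies*
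$$t_=(d)>\frac{ed}2-\frac{\kappa ed}{2\ln^2d}.$$

*Proof.* (a) We replace the items by $\lceil n/2\rceil$ units. In both cases below the positive units form a nonempty interval $\{a,\ldots,b\}$.

For even $d$, unit $j$ is the super item $\{2j,2j+1\}$. If there are $d/2$ positive units, then $P=\{2a,\ldots,2b+1\}$. Otherwise there are $d/2+1$, and $P=\{2a+1,\ldots,2b\}$.

For odd $d\ge3$, unit $j$ is the item $2j$, and odd items are never tested. If there are $(d+1)/2$ positive units, then $P=\{2a,\ldots,2b\}$. Otherwise there are $(d-1)/2$, and $P=\{2a-1,\ldots,2b+1\}$.

It therefore suffices to identify at most $d/2+1$ consecutive positive units. Let $p$ be the spacing function of Section V-A, and put $\tilde p(k)=p(2k)/2$. A change of variable in (1) gives $C_{\tilde p}(d/2)=C_p(d)/2$. Apply Theorem 2 to the units, with $\tilde p$ and $x=d/2$, and use (9). Explicitness follows as in Section V-A, with $F/2$ in place of $F$.

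(b) Apply (16) to the function $p_=$ of Theorem 1, with $\ell=\lfloor\sqrt n\rfloor$. The range $[x,x+2]$ contains an integer of either parity. ∎

The proof of (a) halves the cost of an arbitrary spacing function, and in that generality the parity assumption is necessary. To see this, suppose that $n>d\ge2$ and $t_=(d')\le t$ for all $2\le d'\le d$. Take an interval of size between $3$ and $d+1$. Deleting its left end and deleting its right end give different outcomes on the first $t$ tests, so one of the deletions turns a positive test negative. Shrinking an interval in this way from size $d+1$ to size $2$ shows that $t\ge d-1$. By contrast, $p\equiv d$ serves all such sizes of one parity with $\log n+d/2+O(d^{8/9})$ tests.

## VIII. Conclusion

A fixed sequence of tests can identify consecutive positives with no prior knowledge of their number and with logarithmic decoding time. The optimal guarantee has leading term $ed$ and second term $-ed/(8\ln^2d)$. Both terms are halved when the decoder knows $d$ and the designer knows its parity.

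Two questions remain open. If the decoder knows $d$ and one matrix must serve both parities, Theorems 3 and 5 place the optimal coefficient of $d$ between $e/2$ and $e$, but do not determine it. Also, Theorems 1 and 2 differ by an additive $\log n$, so they do not give the best trade-off when $d=O(\log n)$.
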